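# ONE TRANSFORMATION FOR ALL EFFICIENT POINTS: AN UNDECIDABLE PROBLEM IN NONCONCAVE DUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Strictly increasing transformations of the objective and the constraints preserve the solutions of a program and may close its Lagrangian duality gap. We ask whether a single transformation closes the gap at every efficient right-hand side. This question is proved undecidable for programs with two constraints and quartic polynomial data in a fixed number of variables. It is also undecidable for mixed 0–1 linear programs with two dualized constraints. Both results hold for every class of strictly increasing transformations that contains the polynomial ones. When a polynomial transformation exists, its least degree has no computable bound. In contrast, for one constraint and a compact image, a continuous transformation exists if and only if the efficient set is closed.

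AMS Subject Classification: 90C26, 90C29, 90C46, 03D35

Key Words: Global Duality, Transformation, Efficient Point, Nonlinear Support, Undecidability

## SIGNIFICANCE AND EXPLANATION

A nonconcave program can often be given a valid dual by measuring its objective and constraints on new scales. One would like a test that tells whether the same scales can serve for all efficient solutions. This paper shows that no such test can be carried out by an algorithm, even for two constraints and an efficient set made of finitely many line segments.

## 1. Introduction

The object of this paper is the family of programs

$$(\mathrm P_b)\qquad \text{maximize }\{f(x)\ \text{ subject to }\ g(x)\ge b,\ x\in X\},$$

where $f:X\to R$, $g:X\to R^m$, and no concavity is assumed. Fujiwara [2] applied the transformation $t\mapsto 1-t^{-q}$, taken from Scarf [12], to $f$, $g$ and $b$. He proved that it gives global Lagrangian duality for large $q$ at one efficient right-hand side, under nondegeneracy and compactness assumptions.

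Li [6] obtained related results with $p$-th powers. In [7] he showed that, under smoothness assumptions, one power convexifies an entire efficient frontier. Goh and Yang [4] estimated the power required. Neussel and Stein [10] recently studied more general transformations that preserve or create linear supports of efficient points. On the negative side, Kannai and Mantel [5] found comprehensive sets in $R^3$ that no continuous increasing change of the axes makes convex.

This work gives sufficient conditions and counterexamples. It leaves a basic question: *which programs admit one transformation that closes the duality gap at all efficient points?* For polynomial data one might expect an algebraic answer. Indeed, for any given polynomial transformation with rational coefficients, the question is decidable by Tarski's theorem [13].

Our main result is that no algorithm answers the question when $m=2$ (Theorem 8.1). No algorithm even separates the following two cases:

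1. after some polynomial transformation, each efficient point is the unique maximizer of a positively weighted sum;
2. every strictly increasing transformation, continuous or not, leaves a positive gap at some efficient point.

The programs used have a fixed size and depend on one rational parameter in the objective. At each of their efficient points, taken separately, Fujiwara's transformation closes the gap. For continuous transformations, the positive instances are not even recursively enumerable (Theorem 8.2), while the case $m=1$ is decidable (Proposition 3.2).

The proof uses efficient sets made of line segments. Three segments with a common endpoint can force the transformation to have a vanishing derivative at a point, and three others can forbid it. Further segments carry this property from one point to another, and they do so according to the instructions of a counter machine.

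The results concern efficient right-hand sides. We do not settle whether convexifiability of the whole hypograph, in the sense of [5], is decidable. We also make no claim about generic programs.

## 2. Definitions and Notation

Let $w(b)$ be the optimum value of $(\mathrm P_b)$, and let

$$K:=\{y\in R^{m+1}\mid y\le (f(x),g(x))\text{ for some }x\in X\}.$$

Coordinates are numbered $0,1,\dots,m$. Throughout we assume

(A): $K=E-R^{m+1}_+$ for a nonempty compact set $E$.

For example, $E$ may be the image of $(f,g)$ when that image is compact.

**Definition** (efficient point). A point $p\in K$ is *efficient* if $K$ contains no other point $y\ge p$. Such a point lies in $E$ and has the form $(w(b),b)$. We then call $b$ an *efficient right-hand side*.

**Definition** (transformation). A *transformation* is a list $\varphi=(\varphi_0,\dots,\varphi_m)$ of strictly increasing functions from $R$ to $R$. It is called continuous, Lipschitz or polynomial if all its components are.

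The duality gap of the transformed program is

$$\inf_{u\ge0}\ \sup_{x\in X}\Big\{\varphi_0(f(x))+\sum_1^m u_i\big(\varphi_i(g_i(x))-\varphi_i(b_i)\big)\Big\}-\varphi_0(w(b)).\tag{2.1}$$

By monotonicity, the supremum is unchanged if $(f(x),g(x))$ is replaced by a point ranging over $E$. Thus everything below depends only on $E$.

**Definition** (support). A nonzero vector $\lambda\ge0$ *supports* $p\in E$ under $\varphi$ if

$$\sum_0^m\lambda_i\big(\varphi_i(y_i)-\varphi_i(p_i)\big)\le0\qquad\text{for all }y\in E.\tag{2.2}$$

The support is *positive* if all $\lambda_i>0$.

**Definition** (dualizing transformation). A transformation is *dualizing* if (2.1) is zero at every efficient right-hand side. It is *strictly dualizing* if every efficient point $p$ has a positive support for which equality holds in (2.2) only at $y=p$.

**Lemma 2.3.** *Let $p=(w(b),b)$ be efficient. If $p$ has a support with $\lambda_0>0$, then (2.1) is zero and the infimum is attained. Conversely, if (2.1) is zero, then $p$ has a support.*

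*proof* For the first assertion take $u_i=\lambda_i/\lambda_0$. For the second, let $u^k$ be a minimizing sequence in (2.1). Any limit point of the vectors $(1,u^k)/(1+\sum_i u_i^k)$ satisfies (2.2). QED

The next lemma is the familiar fact that a further concave transformation preserves supports (cf. [10]). Let $I$ be a compact interval containing all coordinates of all points of $E$.

**Lemma 2.4.** *Let $\varphi,\psi$ be transformations that are Lipschitz on $I$. Suppose that $\psi_i'=\kappa_i\varphi_i'$ almost everywhere on $I$, where each $\kappa_i$ is continuous, positive and strictly decreasing. If $\varphi$ is dualizing, so is $\psi$. If every efficient point has a positive support under $\varphi$, then $\psi$ is strictly dualizing.*

*proof* Integration gives

$$\psi_i(y_i)-\psi_i(p_i)\le\kappa_i(p_i)\big(\varphi_i(y_i)-\varphi_i(p_i)\big),$$

with equality only if $y_i=p_i$. Replace $u_i$ by $u_i\kappa_0(p_0)/\kappa_i(p_i)$ in (2.1), and $\lambda_i$ by $\lambda_i/\kappa_i(p_i)$ in (2.2). QED

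## 3. The Power Transformation and the Case of One Constraint

When $I\subset(0,\infty)$, let $\pi_q$ denote a transformation whose components all equal $1-t^{-q}$ on $I$. Part (b) below follows the argument of [2, Theorem 5.1].

**Proposition 3.1.** *Suppose that $I\subset(0,\infty)$.*

(a) *If some $C^2$ transformation with positive derivatives on $I$ is dualizing, then $\pi_q$ is dualizing for all large $q$.*

(b) *Let $p$ be efficient. Suppose that some $\lambda$ with positive components satisfies $\lambda^T(y-p)\le0$ for all $y\in E$ near $p$. Then $p$ has a positive support under $\pi_q$ for all large $q$.*

*proof* (a) For large $q$, the functions $qt^{-q-1}/\varphi_i'(t)$ are strictly decreasing on $I$. Apply Lemma 2.4.

(b) With the weights $\lambda_ip_i^{q+1}/q$, the left side of (2.2) is

$$q^{-1}\sum_0^m\lambda_ip_i\big(1-(y_i/p_i)^{-q}\big).$$

By concavity this is at most $\lambda^T(y-p)$, so it is nonpositive in an open neighborhood of $p$ in $E$. On the rest of $E$, efficiency and compactness give $\min_i y_i/p_i\le1-\delta$ for some $\delta>0$. There the expression is negative for all large $q$. QED

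By (a), a smooth transformation can improve on Fujiwara's only if one of its derivatives vanishes somewhere. The rest of the paper shows how much this freedom adds. For one constraint the situation remains simple.

**Proposition 3.2.** *Let $m=1$. A continuous dualizing transformation exists if and only if the set of efficient points is closed. In particular, existence is decidable when $E$ is a semialgebraic set given by rational data.*

*proof* If the efficient set is closed, it is the graph $y_0=h(y_1)$ of a continuous, strictly decreasing function on a compact set. Extend $h$ to a decreasing homeomorphism of $R$, and put $\varphi_0(t)=t$ and $\varphi_1=-h$. Every point of $E$ lies below an efficient point, so $(1,1)$ supports all efficient points.

Conversely, let $\varphi$ be continuous and dualizing, and let efficient points $p^k$ converge to $p$. A limit of normalized supports of the $p^k$ supports $p$. Suppose that $y\in E$, $y\ge p$ and $y_i>p_i$. Then this support has $\lambda_i=0$, so $p$ maximizes the other coordinate over $E$. Hence $y\ge p^k$ and $y\ne p^k$ for large $k$, a contradiction.

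The last assertion follows from [13]. QED

## 4. Rule Systems and Counter Machines

This section describes the combinatorial structure that will be built into the efficient set.

**Definition** (rule system). A *rule system* has finitely many *symbols*, including two distinguished symbols $S$ and $R$, and finitely many *rules*

$$A(T_1t)\Leftarrow B(T_2t),\ C(T_3t).\tag{4.1}$$

Here $A,B,C$ are symbols, and $T_1,T_2,T_3$ are strictly increasing rational affine maps of $[0,1]$ into itself. In a rule written with one premise, that premise is understood to occur twice.

A family of sets $Z_A\subset[0,1]$, one for each symbol, *obeys the rules at $t$* if for every rule (4.1)

$$T_2t\in Z_B\ \text{ and }\ T_3t\in Z_C\ \Longrightarrow\ T_1t\in Z_A .$$

**Definition** (solution). A *solution* of a rule system is a family of bounded measurable functions $\rho_A$ on $[0,1]$, positive almost everywhere, with two properties. First, $\rho_S(t)=t^2$ and $\rho_R(t)=1$. Second, there is a constant $M$ such that for every rule

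$$\rho_A(T_1t)\le M\big(\rho_B(T_2t)+\rho_C(T_3t)\big)\quad\text{for almost all }t\in[0,1].\tag{4.2}$$

A *two-counter machine* has finitely many states. These include an initial state $1$ and two halting states, acc and rej. We store its two counters as one number $N=2^a3^c$. Each nonhalting state $s$ carries one instruction of one of the following types, with $k\in\{2,3\}$:

(I) replace $N$ by $kN$ and go to $s'$;

(II) if $k$ divides $N$, replace $N$ by $N/k$ and go to $s'$; otherwise go to $s''$.

The *run* on input $N_0$ is the sequence of configurations $(s,N)$ starting from $(1,N_0)$. The input is *accepted* if the run reaches acc, and *rejected* if it reaches rej. We may assume that the machine clears its counters before entering rej, so that $N=1$ there.

We use the following classical result. It combines Minsky's simulation of partial recursive functions [9, Chapter 14] with the existence of recursively inseparable, recursively enumerable sets [11, Chapter 7].

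**Theorem 4.3.** *There is a two-counter machine such that no recursive set contains all its accepted inputs and none of its rejected inputs.*

Fix such a machine. Put $z(N):=1/(2N)$, and for $k\in\{2,3\}$ let $k'$ be the other one of the two primes. For rational $\theta\in[0,1/2]$, the system $\Sigma(\theta)$ has the symbols $S,R,D,V,V_2,V_3$ and a symbol $Q_s$ for each state. Its rules are:

(R1) $Q_1(\theta+t/2)\Leftarrow S(t)$, and $A(1/2+t/2)\Leftarrow S(t)$ for $A=V,V_2,V_3$;

(R2) $D(t)\Leftarrow Q_s(t)$ for all $s$, and $D(t)\Leftarrow D(t/k)$ for $k=2,3$;

(R3) $V(t/k)\Leftarrow V(t),D(t/k)$ and $V_k(t/k)\Leftarrow V_k(t),D(t/k)$ for $k=2,3$;

(R4) $Q_{s'}(t/k)\Leftarrow Q_s(t)$ for each instruction (I);

(R5) $Q_{s'}(t)\Leftarrow Q_s(t/k),V(t)$ and $Q_{s''}(t)\Leftarrow Q_s(t),V_{k'}(t)$ for each instruction (II);

(R6) $R(t)\Leftarrow Q_{\rm rej}(1/2+t/2)$.

The *reduced system* $\Sigma^*(\theta)$ is obtained by deleting the symbol $D$, the rules (R2), and the premises in (R3) that contain $D$.

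The use of a second premise in place of a test for zero follows Lincoln, Mitchell, Scedrov and Shankar [8]. The symbol $D$ keeps the auxiliary sets finite, as in the "magic sets" of [1].

**Lemma 4.4.** *Let $\theta=z(N_0)$. Suppose that $0\in Z_S$ and that $(Z_A)$ obeys the rules of $\Sigma(\theta)$, or of $\Sigma^*(\theta)$, at every $t\in[0,1)$. Then $z(N)\in Z_{Q_s}$ for every configuration $(s,N)$ of the run on $N_0$. If $N_0$ is rejected, then $0\in Z_R$.*

*proof* Rule (R1) at $t=0$ gives the assertion for the first configuration. It also puts $z(1)$ in $Z_V$, $Z_{V_2}$ and $Z_{V_3}$.

Suppose that $z(N)\in Z_{Q_s}$. In $\Sigma(\theta)$, rule (R2) gives $z(N')\in Z_D$ for every divisor $N'$ of $N$. In either system, (R3) then gives $z(N')\in Z_V$ for all these divisors. It also gives $z(N)\in Z_{V_k}$ if $N$ is a power of $k$. Now (R4) or (R5) yields the assertion for the next configuration. Only values $t\le1/2$ have been used.

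The last assertion follows from (R6) at $t=0$. QED

In the next two proofs, $\mathcal N_s$ is the set of numbers $N$ such that $(s,N)$ occurs in the run on $N_0$.

**Lemma 4.5.** *If $N_0$ is accepted, then $\Sigma(z(N_0))$ has a solution in which every $\rho_A$ is the square of a polynomial.*

*proof* Put $Z_S=\{0\}$, $Z_R=\emptyset$ and $Z_{Q_s}=z(\mathcal N_s)$. Let

$$Z_D=[0,1]\cap\Big\{2^i3^jx\ \Big|\ x\in\bigcup_sZ_{Q_s},\ \ i,j\ge0\Big\}.$$

Let $Z_V$ consist of the points of $Z_D$ of the form $z(2^a3^c)$, and let $Z_{V_k}$ consist of those of the form $z(k^a)$, where $a,c\ge0$. The run is finite, so all these sets are finite.

This family obeys the rules at every $t\in[0,1]$. For (R1)–(R4) this follows from the definitions and from $1/2\in Z_D$. In (R5), the premise $V(t)$ ensures that the current number $N$ is divisible by $k$, and the premise $V_{k'}(t)$ ensures that it is not. Thus each conclusion is the next configuration of the run. The premise of (R6) never holds.

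Put $\rho_A(t)=\prod_{x\in Z_A}(t-x)^2$. Suppose that $\rho_B(T_2t)+\rho_C(T_3t)$ vanishes at some $t_0\in[0,1]$. Then it vanishes there to order exactly two, and both premises hold at $t_0$. Hence $\rho_A(T_1t)$ also has a double zero at $t_0$. The quotient of the two polynomials is therefore bounded on $[0,1]$, which is (4.2). QED

**Lemma 4.6.** *If $N_0$ is not rejected, then $\Sigma^*(z(N_0))$ has a solution.*

*proof* Put $\mathcal N_{Q_s}=\mathcal N_s$, $\mathcal N_V=\{2^a3^c\}$ and $\mathcal N_{V_k}=\{k^a\}$. For $A\ne S,R$ and $t>0$ define

$$\delta_A(\nu)=\min\{1/4,\ \operatorname{dist}(\nu,\mathcal N_A)\},\qquad \rho_A(t)=\delta_A\big(1/(2t)\big)^2.$$

The distance to the empty set is $\infty$. Each $\rho_A$ is positive outside a countable set. We verify (4.2), writing $\nu=1/(2t)$.

For (R1), we have $\delta_A\big(1/(2z(N)+t)\big)\le N^2t$ whenever $N\in\mathcal N_A$.

The rules (R3) and (R4) now have the form $A(t/k)\Leftarrow B(t)$ with $k\mathcal N_B\subset\mathcal N_A$. Hence $\delta_A(k\nu)\le3\delta_B(\nu)$.

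For the first rule of (R5) there is nothing to prove unless $|k\nu-N|<1/4$ and $|\nu-N'|<1/4$ for some $N\in\mathcal N_s$ and $N'\in\mathcal N_V$. In that case $|N-kN'|<1$, so $N=kN'$ and $N'\in\mathcal N_{s'}$. Therefore $\delta_{Q_{s'}}(\nu)\le\delta_V(\nu)$.

For the second rule of (R5), we may likewise assume that $\nu$ is within less than $1/4$ of an element of $\mathcal N_s$ and of a power of $k'$. These two integers coincide and belong to $\mathcal N_{s''}$. Therefore $\delta_{Q_{s''}}(\nu)\le\delta_{Q_s}(\nu)$.

Finally, (R6) satisfies (4.2) because $\rho_{Q_{\rm rej}}=1/16$. QED

## 5. Construction of the Program

We now associate a set $E\subset R^3$ with an arbitrary rule system.

For each rule (4.1), introduce two new symbols $H,W$ and two formal *sums*

$$(W;\ A,T_1;\ H,\mathrm{id})\qquad\text{and}\qquad(W;\ B,T_2;\ C,T_3).\tag{5.1}$$

Identify the symbols with distinct integers in $\{1,\dots,L-1\}$, giving the largest numbers to the symbols $W$. Number the sums $e=3,4,\dots$.

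A *cell* is a vector $c\in Z^3$ with $c_0+c_1+c_2=0$. To *place* a subset of $[0,1]^3$ in the cell $c$ is to translate it by $2c$. In the tables below, $t$ ranges over $[0,1]$.

For the sum number $e$, written $(W;B,T;C,U)$, place three segments:

| cell | segment |
|---|---|
| $(W,\ eL,\ -W-eL)$ | $(t,\ 1-t,\ 1-t)$ |
| $(B,\ eL,\ -B-eL)$ | $(Tt,\ 1-t,\ 0)$ |
| $(C,\ eL+W-C,\ -W-eL)$ | $(Ut,\ 0,\ 1-t)$ |

The numbers $e=1,2$ are used for two *fans*, each consisting of three segments with a common apex:

| cell | fan |
|---|---|
| $(S,\ L,\ -S-L)$ | $(t,1-t,1),\quad (t,1,1-t),\quad (t,1-\tfrac23t,1-\tfrac23t)$ |
| $(R,\ 2L,\ -R-2L)$ | $(t,1-t,0),\quad (0,1-t,t),\quad (\tfrac12t,1-t,\tfrac12t)$ |

All these cells are distinct. Indeed, $0<W-C<L$, so $e=\lfloor c_1/L\rfloor$ in every case. The three cells of one sum differ because $W>B$ and $W>C$.

Let $E_0$ be the union of the sets placed so far. Choose an integer $J$ greater than all $|c_i|$ that have occurred. Let $E$ consist of $E_0$ and three *anchors*, obtained by placing the point $(0,0,0)$ in the cells

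$$(-2J,J,J),\qquad(J,-2J,J),\qquad(J,J,-2J).$$

**Lemma 5.2.** *Every point $p\in E$ is efficient. Moreover, there is a $\lambda$ with positive components such that $\lambda^T(y-p)\le0$ for all $y\in E$ near $p$.*

*proof* Of two distinct cells, each exceeds the other in some coordinate. Hence points in different cells are incomparable. Along each segment one coordinate increases and another decreases. The second fan lies in a plane with normal $(1,1,1)$.

The points of the first fan are $(t,1-at,1-a't)$, and the three possible pairs $(a,a')$ are incomparable. If one such point dominated another, its parameter $t$ would be at least as large, and so its pair would be at most as large. The two points would then lie on the same segment, which is impossible. This proves efficiency.

At the apex of either fan take $\lambda=(1,1,1)$. Near any other point of $E_0$, the set $E$ is a piece of one segment, whose direction is orthogonal to a positive vector. The anchors are isolated. QED

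**Lemma 5.3.** *Let $E\subset R^3$ be a union of rational segments $[v_{2j-1},v_{2j}]$, $j=1,\dots,\ell$, possibly degenerate. Then* (A) *holds with this $E$ for a mixed 0–1 linear program. It also holds for a program with $X=R^{2\ell}$ whose data are rational polynomials of degree at most four.*

*proof* For the first assertion take

$$X=\Big\{(\xi,t)\ \Big|\ \xi\in\{0,1\}^\ell,\ \sum_j\xi_j=1,\ 0\le t_j\le\xi_j\Big\},$$

$$(f,g)=\sum_j\big(\xi_jv_{2j-1}+t_j(v_{2j}-v_{2j-1})\big).$$

For the second, choose an integer $\Lambda\ge\max_i\|v_i\|_\infty$. Put $s_j=x_{2j-1}^2+x_{2j}^2$, $s=\sum_js_j$ and $\omega=\sum_{j<k}s_js_k$. Define

$$v(x)=(2-s)\sum_ix_i^2v_i,\qquad (f,g)(x)=v(x)-16\Lambda\big((s-1)^2+\omega\big)(1,1,1).$$

The points with $s=1$ and $\omega=0$ are mapped onto $E$. It remains to show that, in the maximum norm,

$$\operatorname{dist}(v(x),E)\le16\Lambda\big((s-1)^2+\omega\big),$$

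for then every value of $(f,g)$ lies below a point of $E$.

If $s<1/2$, then $\|v(x)\|_\infty\le\Lambda$, and the distance is at most $2\Lambda\le8\Lambda(s-1)^2$.

If $s\ge1/2$, put $\bar v=s^{-1}\sum_ix_i^2v_i$, so that $v(x)=\bar v-(s-1)^2\bar v$. The point $\bar v$ is a convex combination that gives weight $s_j/s$ to a point of the $j$-th segment. Since $2\omega\ge s(s-\max_js_j)$,

$$\operatorname{dist}(\bar v,E)\le2\Lambda\big(1-\max_js_j/s\big)\le4\Lambda\omega/s^2\le16\Lambda\omega .$$

The required bound follows. QED

## 6. Flatness Theorem

In this section $\varphi$ is any dualizing transformation for the set $E$ of a rule system. No continuity is assumed. For each symbol $A$ put

$$G_A(t):=\varphi_0(2A+t),\qquad 0\le t\le1 .$$

**Definition** (flat point). The symbol $A$ is *flat* at $x\in[0,1)$ if $G_A(x+r)-G_A(x)=O(r^{3/2})$ as $r\downarrow0$.

**Theorem 6.1 (Flatness).** *The sets of flat points obey the rules at every $t\in[0,1)$. The symbol $S$ is flat at $0$, and the symbol $R$ is not flat at $0$.*

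The proof consists of three lemmas. The first is a uniform bound on trade-offs, of the kind considered by Geoffrion [3]. For $p,y\in E$ define

$$\operatorname{gain}(p,y)=\sum_0^2\max\{0,\ \varphi_i(y_i)-\varphi_i(p_i)\}.$$

**Lemma 6.2.** *Every point of $E_0$ has a positive support. There is an $\varepsilon>0$ such that*

$$\varepsilon\operatorname{gain}(p,y)\le\operatorname{gain}(y,p)\qquad\text{for all }p,y\in E_0.\tag{6.3}$$

*proof* By Lemmas 5.2 and 2.3, each $p\in E_0$ has a support $\lambda$ with $\sum_i\lambda_i=1$. All coordinates of $p$ are at most $2J-1$. Put

$$\delta=\min_i\big(\varphi_i(2J)-\varphi_i(2J-1)\big)>0,\qquad \Gamma=\max_i\big(\varphi_i(2J)-\varphi_i(-4J)\big).$$

Apply (2.2) to the anchor whose $i$-th coordinate is $-4J$. This gives $\delta(1-\lambda_i)\le\Gamma\lambda_i$. Hence $\varepsilon\le\lambda_i\le1$ for all $i$, where $\varepsilon=\delta/(\Gamma+\delta)$. Now (6.3) follows from (2.2). QED

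**Lemma 6.4.** *The sets of flat points obey the rules at every $t\in[0,1)$.*

*proof* Let $\Delta$ denote the increment of a function over a fixed subinterval of $[0,1]$. For the sum $(W;B,T;C,U)$ with number $e$, consider the increasing functions

$$\beta(t)=-\varphi_1(2eL+1-t),\qquad\gamma(t)=-\varphi_2(-2W-2eL+1-t).$$

Apply (6.3) in both directions to each of the three segments of this sum. We find that the quotients

$$\frac{\Delta G_W}{\Delta\beta+\Delta\gamma},\qquad\frac{\Delta(G_B\circ T)}{\Delta\beta},\qquad\frac{\Delta(G_C\circ U)}{\Delta\gamma}$$

lie in $[\varepsilon,1/\varepsilon]$. Thus $\Delta G_W$ and $\Delta(G_B\circ T)+\Delta(G_C\circ U)$ differ by a factor of at most $\varepsilon^{-2}$.

The two sums (5.1) of a rule share the symbol $W$, and $\Delta G_H\ge0$. Hence

$$\Delta(G_A\circ T_1)\le\varepsilon^{-4}\big(\Delta(G_B\circ T_2)+\Delta(G_C\circ T_3)\big).$$

Taking the intervals $[t,t+r]$ proves the lemma. QED

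**Lemma 6.5.** *The symbol $S$ is flat at $0$, and the symbol $R$ is not.*

*proof* (1) *The first fan.* Apply $\varphi$ to this fan and subtract the image of its apex. The three segments become

$$(\alpha(t),-\beta(t),0),\qquad(\alpha(t),0,-\gamma(t)),\qquad\big(\alpha(t),-\beta(\tfrac23t),-\gamma(\tfrac23t)\big).$$

Here $\alpha(t)=G_S(t)-G_S(0)$, and $\alpha,\beta,\gamma$ are strictly increasing and vanish at $0$.

Let $0<s<t$, and let $\lambda$ be a positive support of the point with parameter $s$ on the first segment. Compare this point with the apex and with the point of parameter $t$. We obtain

$$\frac{\beta(s)}{\alpha(s)}\le\frac{\lambda_0}{\lambda_1}\le\frac{\beta(t)-\beta(s)}{\alpha(t)-\alpha(s)}.$$

Hence $\beta/\alpha$ is nondecreasing. By (6.3) its values lie in $[\varepsilon,1/\varepsilon]$, so it has a positive finite limit as $t\downarrow0$. The same holds for $\gamma/\alpha$.

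Next let $\lambda$ be a positive support of the point with parameter $t$ on the third segment. Comparison with the other two points of parameter $t$ gives

$$\lambda_1\beta(\tfrac23t)+\lambda_2\gamma(\tfrac23t)\le\min\{\lambda_1\beta(t),\ \lambda_2\gamma(t)\},$$

and therefore

$$\frac{\beta(\frac23t)}{\beta(t)}+\frac{\gamma(\frac23t)}{\gamma(t)}\le1 .$$

By the limits just found, each quotient equals $(1+o(1))\,\alpha(\frac23t)/\alpha(t)$. Hence

$$\limsup_{t\downarrow0}\ \alpha(\tfrac23t)/\alpha(t)\le\tfrac12<(\tfrac23)^{3/2}.$$

Iteration and monotonicity give $\alpha(r)=O(r^{3/2})$.

(2) *The second fan.* Its segments become

$$(\alpha(t),-\beta(t),0),\qquad(0,-\beta(t),\gamma(t)),\qquad\big(\alpha(t/2),-\beta(t),\gamma(t/2)\big),$$

with new functions $\alpha,\beta,\gamma$, where $\alpha(t)=G_R(t)-G_R(0)$. As in (1), the quotients $\beta/\alpha$ and $\beta/\gamma$ have positive finite limits at $0$. A positive support of a point on the third segment now gives

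$$\lambda_0\alpha(t/2)+\lambda_2\gamma(t/2)\ge\max\{\lambda_0\alpha(t),\ \lambda_2\gamma(t)\}.$$

Thus $\alpha(t/2)/\alpha(t)+\gamma(t/2)/\gamma(t)\ge1$, and so $\liminf_{t\downarrow0}\alpha(t/2)/\alpha(t)\ge1/2$. For some $t_0>0$ it follows that $\alpha(2^{-j}t_0)\ge(2/5)^j\alpha(t_0)$ for all $j\ge 0$. Since $2/5>2^{-3/2}$, the function $\alpha$ is not $O(r^{3/2})$. QED

Lemmas 6.4 and 6.5 together prove Theorem 6.1.

## 7. Support Theorem

We now turn a solution of the rule system into a transformation.

**Theorem 7.1 (Support).** *If a rule system has a solution, then its set $E$ has a strictly dualizing Lipschitz transformation. If the solution consists of squares of polynomials, then $E$ has a strictly dualizing polynomial transformation.*

*proof* We first obtain supports within each cell. We then make them global, and finally pass to polynomials.

(1) *Local supports.* Put $F_A(t)=\int_0^t\rho_A$. For a rule (4.1), inequality (4.2) provides a constant $M'\ge1$ such that

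$$2(F_A\circ T_1)'\le M'\big((F_B\circ T_2)'+(F_C\circ T_3)'\big)$$

almost everywhere. For the new symbols of this rule, let $\rho_W$ be the right side, and let $\rho_H=\rho_W-(F_A\circ T_1)'$. Then

$$\tfrac12\rho_W\le\rho_H\le\rho_W\quad\text{almost everywhere on }[0,1].\tag{7.2}$$

The primitives $F_W$ and $F_H$ are therefore strictly increasing and Lipschitz. For every sum $(W;B,T;C,U)$, with number $e$, we now have

$$F_W=M_e\,(F_B\circ T+F_C\circ U)+\text{constant},\tag{7.3}$$

where $M_e$ is $1$ or $M'$.

For each axis $i$ and each integer $j$, define an increasing *profile* $h_{i,j}$ on $[0,1]$:

- for every symbol $A$, put $h_{0,A}=F_A$;
- for the sum number $e$, put $h_{1,eL}(1-t)=-F_B(Tt)$ and $h_{2,-W-eL}(1-t)=-F_C(Ut)$;
- for the first fan, put $h_{1,L}(1-t)=h_{2,-S-L}(1-t)=-t^3/3$;
- in all other cases, put $h_{i,j}(t)=t$.

No profile has been defined twice. We claim that each point of $E$ in a cell $c$ maximizes $\sum_i\mu_ih_{i,c_i}(y_i-2c_i)$ over the part of $E$ in that cell, for suitable weights $\mu_i\ge1$.

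In the first cell of a sum, $\mu=(1,M_e,M_e)$ makes this function constant, by (7.3). In the other two cells of a sum, $\mu=(1,1,1)$ makes it constant. The same weights serve for the anchors, and for the second fan because $F_R(t)=t$.

Since $F_S(t)=t^3/3$, the profiles map the first fan onto segments from the origin in the directions

$$(1,-1,0),\qquad(1,0,-1),\qquad(1,-\tfrac8{27},-\tfrac8{27}).$$

The weights $(1,1,\frac{19}8)$ serve for the first and third segments, and $(1,\frac{19}8,1)$ for the second. This proves the claim, with only finitely many weight vectors.

(2) *Global supports.* We separate the cells by rapidly decreasing scales, in the manner of Scarf's transformation [12]. Let $\Gamma$ bound all the weights $\mu_i$ and all the increments $h_{i,j}(1)-h_{i,j}(0)$. Let $0<\eta\le1/2$.

Define a continuous function $\varphi_i$ on $I=[-4J,2J+1]$ as follows. On $[2j,2j+1]$ let

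$$\varphi_i(2j+t)=\eta^jh_{i,j}(t)+\text{constant}.$$

On $[2j-1,2j]$ let $\varphi_i$ be any strictly increasing Lipschitz function with total increment $\eta^{j-1/2}$. Outside $I$, extend it with slope one.

Let $p$ lie in the cell $c$, with local weights $\mu$, and put $\lambda_i=\mu_i\eta^{-c_i}$. By (1), inequality (2.2) holds for all $y$ in the same cell. For an arbitrary $y\in E$, each term of (2.2) is at most

$$\Gamma\sum_{j\ge0}\big(\Gamma\eta^j+\eta^{j+1/2}\big)\le2\Gamma(\Gamma+1).$$

If $y$ lies in another cell $c'$, then $c_i'<c_i$ for some $i$, and the $i$-th term is at most $-\eta^{-1/2}$. Choose $\eta$ so that $\eta^{-1/2}>4\Gamma(\Gamma+1)$. Then every point of $E$ has a positive support under $\varphi$. Lemma 2.4, with $\kappa_i(t)=e^{-t}$ on $I$, gives the first assertion.

(3) *Polynomials.* Suppose that the solution consists of squares of polynomials. Then every profile is a polynomial, and every zero of its derivative in $[0,1]$ has even order. This is clear for the original $\rho_A$ and for $\rho_W$, which are nonnegative on all of $R$. For $\rho_H$ it follows from (7.2).

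Each profile therefore has positive derivative just outside $[0,1]$. So in (2) we may fill the intervals $[2j-1,2j]$ in such a way that $\varphi_i$ is $C^\infty$ on $I$ and has positive derivative in their interiors. Then

$$\varphi_i'=P_i\,r_i\quad\text{on }I,$$

where $P_i$ is a nonzero polynomial, nonnegative on $R$, and $r_i$ is smooth and positive. Define polynomials $\psi_i$ by

$$\psi_i'(t)=P_i(t)\,(2J+2-t)^q,\qquad q\text{ even}.$$

They are strictly increasing on $R$. For large $q$, the functions $\kappa_i(t)=(2J+2-t)^q/r_i(t)$ are positive and strictly decreasing on $I$. By Lemma 2.4, $\psi$ is strictly dualizing. QED

## 8. Undecidability Theorem

We can now prove the main result.

**Theorem 8.1 (Undecidability).** *There exist an integer $n$ and rational polynomials $f,f^*,g_1,g_2$ on $R^n$, of degree at most four, such that the programs*

$$\text{maximize }\{f(x)+\theta f^*(x)\ \text{ subject to }\ g_1(x)\ge b_1,\ g_2(x)\ge b_2\},$$

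*with $\theta\in[0,1/2]$ rational, satisfy* (A) *and have the following properties.*

(a) *The efficient set is a finite union of segments and points in $R^3_{++}$. At each efficient right-hand side $b$, the transformation $\pi_q$ closes the duality gap for all $q\ge q(\theta,b)$.*

(b) *No algorithm that halts for every $\theta$ can answer "yes" whenever a strictly dualizing polynomial transformation exists and "no" whenever no dualizing transformation exists. Hence, for every class of transformations containing the polynomial ones, it is undecidable whether the class contains a dualizing transformation.*

(c) *No computable function of $\theta$ bounds the least degree of a dualizing polynomial transformation for all $\theta$ that admit one.*

*The same assertions hold for a family of mixed 0–1 linear programs with two dualized constraints, in which only one coefficient of the objective depends on $\theta$.*

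*proof* Let $E(\theta)$ be the set of Section 5 for the system $\Sigma(\theta)$. The parameter $\theta$ occurs in a single segment, which it translates along the objective axis. Translate all the sets $E(\theta)$ by one fixed integer vector into $R^3_{++}$. This only shifts the arguments of the transformations.

Lemma 5.3, with $\Lambda$ independent of $\theta$, gives programs of both stated forms. Assertion (a) follows from Lemma 5.2, Proposition 3.1(b) and Lemma 2.3.

Let $\theta=z(N_0)$. If $N_0$ is accepted, then Lemma 4.5 and Theorem 7.1 give a strictly dualizing polynomial transformation.

Suppose that $N_0$ is rejected and that some transformation is dualizing. By Theorem 6.1, its sets of flat points satisfy the hypotheses of Lemma 4.4. Hence $R$ is flat at $0$, contrary to Theorem 6.1. So no transformation is dualizing.

An algorithm as in (b) would therefore separate the accepted inputs from the rejected ones, contrary to Theorem 4.3.

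For (c), let $N_0$ be accepted and let $\varphi$ be a dualizing polynomial transformation. By Theorem 6.1 and Lemma 4.4, the symbol $Q_s$ is flat at $z(N)$ for every configuration $(s,N)$ of the run. Each configuration thus gives a different zero of $\varphi_0'$. A halting run repeats no configuration, so $\deg\varphi_0$ exceeds the length of the run. A computable bound on the degree would make the set of accepted inputs recursive, again contrary to Theorem 4.3. QED

Polynomial transformations can at least be searched for, one degree at a time, by [13]. For continuous transformations even such a search is impossible.

**Theorem 8.2.** *There is a second family of programs, of either form in Theorem 8.1 and with property* (a), *for which the following holds. For every class of transformations containing the Lipschitz ones, the set of $\theta$ that admit a dualizing transformation in the class is not recursively enumerable.*

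*proof* Use $\Sigma^*(\theta)$ in place of $\Sigma(\theta)$, and let $\theta=z(N_0)$. If $N_0$ is rejected, then no transformation is dualizing, exactly as above. If $N_0$ is not rejected, then Lemma 4.6 and Theorem 7.1 give a dualizing Lipschitz transformation.

The set of rejected inputs is recursively enumerable, and by Theorem 4.3 it is not recursive. Hence the set of inputs that are not rejected is not recursively enumerable. QED

**Remark 8.3.** Fujiwara [2] also admits points that are efficient with respect to the objective and a proper subset of the constraints. In our programs, comparison with the anchors shows that such a point has the largest possible objective value. The multiplier $u=0$ then closes the gap there under any transformation. The conclusions of Theorems 8.1 and 8.2 on dualizing transformations therefore remain true for his wider notion of efficiency.
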